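# On the Set-Covering Polytope: The price of keeping the coefficients small

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balas and Ng described the facets of the set-covering polytope with coefficients in $\{0,1,2\}$, and Saxena treated those with coefficients in $\{0,1,2,3\}$. Bienstock and Zuckerberg showed that all of them are implied by a relaxation with a linear extended formulation of polynomial size. We prove that such a relaxation cannot, in general, keep its own coefficients small. For every large $n$ there is an instance with $n$ columns and $O(n)$ rows on which every polyhedron that satisfies the $\{0,1,2\}$ facets, and whose inequalities follow from the variable bounds and valid inequalities with coefficients in $\{0,\dots,D\}$, has extension complexity at least $2^{n^{1/40}}/D$. The integer hull of this instance has a formulation of quadratic size. For $D$ up to a small power of $n$, a bound of the same type holds on other instances for semidefinite relaxations, even if the valid $\{0,1,2\}$ inequalities need hold only with right hand side $1+\varepsilon$, for fixed $\varepsilon>0$. Finally, we study the problem of finding a violated inequality with coefficients at most $D$ at a point known to violate one with coefficients at most a constant $k\ge2$. Up to polynomial changes in the dimension and in $D$, it is equivalent to approximating a shortest lattice vector within a factor $D$.

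*Key words*: Set-covering, facets, separation, extended formulations, coefficient size, lattices.

# 1 Introduction

A $0/1$ matrix $A$ with $m$ rows and $n$ columns defines the set-covering problem

$$(SC)\qquad \min\{cx \mid Ax\ge \mathbf 1,\ x\in\{0,1\}^n\}. \tag{1.1}$$

The convex hull $P_I(A)$ of its feasible points is the set-covering polytope. One way to approach this polytope is to take its valid inequalities in order of the size of their coefficients. Balas and Ng [2] characterized the facets with coefficients in $\{0,1,2\}$. Sánchez-García, Sobrón and Vitoriano [28] and Saxena [29] went on to $\{0,1,2,3\}$. The purpose of this programme is algorithmic. Such inequalities have combinatorial descriptions, so one hopes to find the violated ones and use them as cuts.

Two results of 2004 point in opposite directions. Saxena [29] proved NP-completeness of a separation problem for minimal inequalities with right hand side 3 and prescribed support. Bienstock and Zuckerberg [4] constructed, for each fixed $k$, an extended formulation of polynomial size that implies every valid inequality with coefficients in $\{0,\dots,k\}$. Simpler constructions appear in [5, 13, 23].

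The two results are compatible because the cuts obtained by projecting an extended formulation need not have small coefficients. This may look like a minor difference. Indeed, the hardness in [29] disappears as soon as the right hand side may be doubled (*Remark 5.1*). So we ask: *how much must the coefficients be allowed to grow before the inequalities with small coefficients become tractable?*

We show that for linear formulations they must grow exponentially in a power of $n$, already for the facets of Balas and Ng. For general algorithms, the necessary growth is governed by the approximability of the shortest vector problem.

Strong lower bounds are known for relaxations that approximate hard integer hulls [7, 20, 26]. They hold regardless of the size of the coefficients, whereas our question concerns inequalities that some compact relaxation does imply. We know of no earlier trade-off between extension complexity and coefficient size in this setting. A connection between lattice problems and a different question on cutting planes, integer feasibility at Chvátal rank one, was found by Del Pia [11]. The sources of our methods are credited where they are used.

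*Section 1.1* fixes the notation, and *Section 1.2* states the results.

## 1.1 Definitions and Notations

We write $[n]=\{1,\dots,n\}$ and $x(S)=\sum_{j\in S}x_j$, and identify sets with their incidence vectors. Matrices have no zero rows. Zero columns are allowed, so an instance can be padded to any larger number of columns. A *cover* is a set of columns that meets the support of every row. Let $P(A)=\{x\in[0,1]^n\mid Ax\ge\mathbf 1\}$. For positive integers $t$ and $k$, put

$$\mathcal I_t^A=\{\alpha\in\{0,\dots,t\}^n\mid \alpha x\ge t\text{ is valid for }P_I(A)\},$$

$$P_k(A)=\{x\in[0,1]^n\mid \alpha x\ge t\text{ for all }t\le k\text{ and }\alpha\in\mathcal I_t^A\}.$$

As in [29], a member of $\mathcal I_t^A$ is identified with its inequality, and the right hand side counts as a coefficient. We have $P(A)=P_1(A)\supseteq P_2(A)\supseteq\cdots$, and $P_{n!}(A)=P_I(A)$ by Cramer's rule.

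We express that a relaxation $R$ uses only coefficients up to $D$ by the condition $R\supseteq P_D(A)$. This covers the more familiar meaning.

**Lemma 1.1** *Let $R\supseteq P_I(A)$ be defined by inequalities $\pi x\ge\pi_0$ with $\pi\in\mathbb Z^n$ and $\|\pi\|_\infty\le\Delta$, where $\Delta$ is a positive integer. Then $R\supseteq P_{n\Delta}(A)$.*

**Proof:** Let $\pi^+$ be the positive part of $\pi$, and let $t\le n\Delta$ be the minimum of $\pi^+x$ over covers. Supersets of covers are covers, so $\pi_0\le t+\sum_{\pi_j<0}\pi_j$. Hence $\pi x\ge\pi_0$ follows from $\pi^+x\ge t$ and $x\le\mathbf 1$. If $t=0$, then $\pi^+x\ge t$ follows from $x\ge\mathbf 0$. Otherwise it is dominated by the member of $\mathcal I_t^A$ with entries $\min(\pi_j^+,t)$. ■

The *extension complexity* $xc(R)$ is the least number of inequalities in a linear system whose solution set projects onto $R$. The *semidefinite size* of $R$ is the least order of a linear matrix inequality with this property. In both cases equations are free, and the lifted system may have arbitrary real coefficients. We use two known results.

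**Theorem 1.2** [4, 5, 13] *For fixed $k$, one can construct in polynomial time a linear extended formulation of a polytope $R_k$ with $P_I(A)\subseteq R_k\subseteq P_k(A)$.*

**Theorem 1.3** [30, 16] *Suppose that $R$ contains finitely many given points $x^a$ and satisfies finitely many given inequalities $\alpha^bx\ge\beta_b$. Then the matrix $(\alpha^bx^a-\beta_b)_{a,b}$ has nonnegative rank at most $xc(R)+1$. Its positive semidefinite rank exceeds the semidefinite size of $R$ by at most one.*

## 1.2 Main Results

*Section 2* plants an arbitrary set-partitioning system among the valid inequalities of a set-covering polytope. Its $0/1$ solutions become facets with right hand side 2. Its solutions with denominator $d$ become inequalities with right hand side $2d$.

*Section 3* proves the main result (*Theorem 3.4*). For every large $n$ there is a matrix $A$ with $n$ columns and $O(n)$ rows such that, for all $D\ge2$, every polyhedron $R\supseteq P_D(A)$ satisfying the facets in $\mathcal I_2^A$ has

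$$D\cdot xc(R)\ \ge\ 2^{n^{1/40}}.$$

On these instances the relaxation of Bienstock and Zuckerberg, and every compact replacement for it, therefore needs coefficients with $n^{\Omega(1)}$ binary digits in the original variables. It also follows that each of the first $n^{\Omega(1)}$ Chvátal–Gomory closures has extension complexity $2^{n^{\Omega(1)}}$, although $P(A)$ and $P_I(A)$ both have compact formulations.

*Section 4* considers relaxations that imply the inequalities only approximately. For any fixed relative error, $D=O(n)$ suffices. We show that a power of $n$ is necessary, even for semidefinite relaxations and for the weakest nontrivial guarantee (*Theorem 4.3*).

*Section 5* proves the equivalence between separation and the shortest vector problem (*Theorem 5.3*). At a point outside $P_k(A)$, with $k\ge2$ fixed, finding a cut with coefficients at most $n^c$ is NP-hard for some $c>0$. A cut with coefficients $2^{O(n)}$ can be found in polynomial time. Polynomial coefficients can be achieved in polynomial time exactly if shortest vectors can be approximated within a polynomial factor in polynomial time.

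We have not tried to optimize the exponents.

# 2 Integer Programs among the Valid Inequalities

Let $B_1,\dots,B_p$, with $p\ge3$, be nonempty finite sets with union $V$. For a positive integer $d$, put

$$Y_d=\{y\in\mathbb Z_+^V\mid y(B_i)=d\text{ for all }i\in[p]\}.$$

Let $C=[p]$, taken disjoint from $V$. The *associated matrix* $A$ has column set $C\cup V$, and its rows have the supports

$$C\qquad\text{and}\qquad (C\setminus\{i\})\cup\{v\}\quad(i\in C,\ v\in B_i). \tag{2.1}$$

Let $\mathcal T$ consist of the two-element subsets of $C$ and the sets $B_i\cup\{i\}$. Put $q=|\mathcal T|=p(p+1)/2$, and let $x^0$ be the average of the members of $\mathcal T$. For $y\in Y_d$, let $\alpha^y$ equal $d$ on $C$ and $y$ on $V$.

**Theorem 2.1** *The associated matrix has the following properties.*

1. *Its covers are the supersets of members of $\mathcal T$. In particular, $xc(P_I(A))=O(n^2)$.*
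2. *If $y\in Y_d$, then $\alpha^y\in\mathcal I_{2d}^A$ and $\alpha^yx^0=2d$. Every other inequality $\alpha x\ge t$ with $\alpha\in\mathcal I_t^A$ satisfies $\alpha x^0\ge t+1/q$.*
3. *If $y\in Y_1$, then $\alpha^yx\ge2$ defines a facet of $P_I(A)$.*

**Proof:** A cover must meet $C$, and any two elements of $C$ form a cover. A set that meets $C$ only in $i$ is a cover exactly when it contains $B_i$. Thus $P_I(A)$ consists of the points of $[0,1]^n$ that dominate a convex combination of members of $\mathcal T$. This proves statement 1.

We have $\alpha^y(T)=2d$ for all $T\in\mathcal T$, which gives the first part of statement 2. For $\alpha\in\mathcal I_t^A$, the number $q(\alpha x^0-t)$ is the sum of the nonnegative integers $\alpha(T)-t$ over $T\in\mathcal T$. Suppose they all vanish. Since $p\ge3$, the two-element sets force $\alpha_i=t/2$ on $C$, and then $\alpha(B_i)=t/2$ for all $i$. Hence $t=2d$ is even and $\alpha=\alpha^y$ with $y\in Y_d$.

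For statement 3, suppose that $\pi x=\pi_0$ on the face defined by $\alpha^y$. The face contains $\mathcal T$, so $\pi_i=\pi(B_i)=\pi_0/2$ for all $i$. If $y_v=0$, it contains both $\{1,2\}$ and $\{1,2,v\}$, so $\pi_v=0$. Each $B_i$ has exactly one element with $y_v=1$, and therefore $\pi=(\pi_0/2)\alpha^y$. Thus the face has dimension $n-1$. It is proper because it omits $\mathbf 1$. ■

By perturbing $x^0$ we obtain points that only the inequalities $\alpha^y$ can cut off. Given an integer $D\ge2$, a vector $w\in\{0,1\}^V$ extended by zeros on $C$, and $0<\beta\le1$, put

$$\theta=\frac1{qD},\qquad x(w,\beta)=\Big(1-\frac{\theta\beta}2\Big)x^0+\theta w. \tag{2.2}$$

**Lemma 2.2** *The point $x(w,\beta)$ lies in $[0,1]^n$. For $y\in Y_d$,*

$$\alpha^yx(w,\beta)-2d=\theta\,(wy-\beta d).$$

*Every other inequality in $\mathcal I_t^A$ with $t\le D$ holds at $x(w,\beta)$.*

**Proof:** The entries of $x^0$ are at most $p/q\le1/2$, and $\theta\le1/12$. The identity follows from $\alpha^yx^0=2d$. For any other inequality, the left hand side is at least $(1-\frac1{2qD})(t+\frac1q)\ge t$. ■

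For example, let $V=\{v_1,v_2,v_3\}$ and $B_i=V\setminus\{v_i\}$. Then $Y_1$ is empty and $Y_2=\{(1,1,1)\}$. With $D=3$ we get $x(0,1)=\frac{35}{36}(\frac12,\frac12,\frac12,\frac13,\frac13,\frac13)$. This point satisfies every valid inequality with coefficients in $\{0,1,2,3\}$, but violates $2x(C)+x(V)\ge4$.

## 2.1 Systems of Equations

We next encode linear equations by sets $B_i$. Encodings of this kind are known from the universality theorems of De Loera and Onn [10] and Průša and Werner [27]. We give the details because we need to follow the denominators.

Take finitely many variables $z_j$ and a list of *scopes*. A scope $e$ is a set of at most five variables, together with a nonempty set of *allowed* assignments $\sigma\in\{0,1\}^e$. Let $V$ consist of the pairs $(j,0)$, $(j,1)$ and $(e,\sigma)$. As the sets $B_i$, take

$$\{(j,0),(j,1)\},\qquad\{(e,\sigma)\mid\sigma\text{ allowed}\},\qquad\{(j,0)\}\cup\{(e,\sigma)\mid\sigma_j=1\}, \tag{2.3}$$

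for all variables $j$, all scopes $e$, and all pairs $j\in e$, respectively.

Every $0/1$ assignment that is allowed on all scopes gives a member of $Y_1$. Conversely, let $y\in Y_d$ and put $z_j=y_{(j,1)}$. Then $0\le z_j\le d$, and for each scope $e$,

$$z|_e=\sum_\sigma y_{(e,\sigma)}\,\sigma,\qquad\sum_\sigma y_{(e,\sigma)}=d. \tag{2.4}$$

So if every $\sigma$ with $y_{(e,\sigma)}>0$ satisfies a linear equation, then $z$ satisfies that equation with its right hand side multiplied by $d$.

**Definition 2.3** A *$d$-solution* of a system of linear equations is a vector with entries in $\{0,\dots,d\}$ that satisfies the system after all right hand sides are multiplied by $d$.

A *word* is a sequence $f=(f_0,\dots,f_{L-1})$ of variables, with value $\langle f\rangle=\sum_t2^tf_t$. An *adder* with input words $f,f'$ and output word $s$ is the system

$$r_0=0,\qquad f_t+f'_t+r_t-s_t-2r_{t+1}=0\quad(0\le t<L). \tag{2.5}$$

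For $0/1$ inputs it has exactly one $0/1$ solution $(s,r)$. Every real solution satisfies

$$\langle f\rangle+\langle f'\rangle=\langle s\rangle+2^Lr_L. \tag{2.6}$$

**Lemma 2.4** *Given a system $E$ of linear equations with integer coefficients, one can construct sets $B_1,\dots,B_p$ in polynomial time with the following properties. If $E$ has a 1-solution, then $Y_1\neq\emptyset$. From any $y\in Y_d$ one can read off a $d$-solution of $E$.*

**Proof:** Add two variables, fixed to 0 and to 1 by equations. Using the second, write each original equation as an equality of two nonnegative integer combinations of variables. A term $gz_j$ is the value of a word whose letters are $z_j$ or the zero variable, according to the binary digits of $g$.

Sum the terms on each side by adders, with $L$ large enough to prevent overflow. Impose $r_L=0$ in every adder, and equate the two sums letter by letter. Every 1-solution of $E$ extends to the new system. By (2.6), every $d$-solution of the new system restricts to one of $E$.

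Each new equation has at most five variables. Make it a scope whose allowed assignments are its $0/1$ solutions, and apply (2.3) and (2.4). ■

# 3 Compact Linear Relaxations Need Large Coefficients

The main theorem rests on a system that looks solvable locally, but whose solutions all have exponentially large denominators. It is a binary encoding of a Tseitin system modulo $4^h$. Tseitin systems with other moduli were studied in [6].

Let $h\ge3$, $g=2h+1$ and $L=2h$. Take a $g\times g$ array, each cell of which holds a word of $L$ variables. A *line* is a row or a column of the array. Put $\tau_\ell=1$ if $\ell$ is the first row, and $\tau_\ell=0$ for every other line.

For each line $\ell$, introduce words $s^0,\dots,s^g$ and set the letters of $s^0$ to zero. For $j\in[g]$, add an adder whose inputs are $s^{j-1}$ and the $j$th cell of $\ell$, and whose output is $s^j$. Its last carry is left free. Finally, add *closing equations* that set the letters of $s^g$ to the binary digits of $\tau_\ell$.

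Call the resulting system $E_h$. It has $N=\Theta(h^3)$ variables and at most $N$ equations, each on at most five variables.

**Lemma 3.1**

1. *If $E_h$ has a $d$-solution, then $4^h$ divides $d$.*
2. *There are distributions $\mu_S$ on $\{0,1\}^S$, for all $S\subseteq[N]$ with $|S|\le2h$, such that $\mu_S$ is a marginal of $\mu_{S'}$ whenever $S\subseteq S'$. If $S$ is the variable set of an equation of $E_h$, then that equation holds with probability one under $\mu_S$.*

**Proof:** By (2.6), in a $d$-solution the values of the cells on $\ell$ sum to $d\tau_\ell$ modulo $2^L=4^h$. The total of all cells is therefore $d$ when summed by rows and $0$ when summed by columns, modulo $4^h$. This proves statement 1.

Assign each letter of a cell to the row of that cell, and every other variable to the line for which it was introduced. A filling of the cells with residues modulo $4^h$ determines all variables by binary addition. Each variable depends only on the cells of its line, and all equations other than the closing ones hold.

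For a set $\mathcal L$ of at most $2h$ lines, fill the cells on these lines uniformly at random, subject to each $\ell\in\mathcal L$ having sum $\tau_\ell$ modulo $4^h$. Let $\mathcal L\subseteq\mathcal L'$ with $|\mathcal L'|\le2h$. A line has $2h+1$ cells, so each line of $\mathcal L'$ has a cell lying on no other line of $\mathcal L'$. That cell can be used to correct its sum. Hence every admissible filling for $\mathcal L$ extends to $\mathcal L'$ in the same positive number of ways, and the distributions are consistent.

Define $\mu_S$ from the lines to which the variables in $S$ are assigned. A closing equation involves one variable, assigned to the line in question, so it also holds with probability one. ■

## 3.1 A Bound on Nonnegative Rank

Put $\kappa=81Nh$ and $\nu=4N\kappa$. For $a\in[\nu]^N$ and $b\in\{0,1\}^{N\times\nu}$, let $b[a]=(b_{i,a_i})_{i\in[N]}$. Let $\operatorname{viol}(z)$ be the number of equations of $E_h$ violated by $z\in\{0,1\}^N$. By *Lemma 3.1*, $1\le\operatorname{viol}(z)\le N$.

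We need a lower bound on the nonnegative rank of $\operatorname{viol}(b[a])-\varepsilon$ for exponentially small $\varepsilon$. The lifting theorem of Kothari, Meka and Raghavendra [20] is stated for inverse polynomial shifts; see Part [25] for recent work on small shifts. We therefore give a direct proof. The test function follows [7, 20], and the partition is the density-restoring partition of Göös, Pitassi and Watson [15].

Let $\chi_S(z)=(-1)^{z(S)}$, let $\hat\mu(S)$ be its expectation under $\mu_S$, and put

$$\psi=\sum_{|S|\le2h}\hat\mu(S)\chi_S.$$

Expectations are uniform unless a distribution is named. If $f$ depends only on a set $S$ of at most $2h$ variables, expansion in characters gives

$$\mathbb E[\psi f]=\mathbb E_{\mu_S}[f]. \tag{3.1}$$

Parseval's identity gives $\mathbb E|\psi|\le N^h$. Write $f^-=\max(-f,0)$ and $\|f\|_h=(\mathbb E|f|^h)^{1/h}$. We use Bonami's inequality [24, Chapter 9]: a multilinear polynomial $f$ of degree $j$ in independent uniform signs satisfies $\|f\|_h\le(h-1)^{j/2}\|f\|_2$.

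**Lemma 3.2** *For every $X\subseteq[\nu]^N$, the function $F_X(b)=\nu^{-N}\sum_{a\in X}\psi(b[a])$ satisfies $\mathbb E_b[F_X^-]\le3\cdot4^{-h}$.*

**Proof:** We remove pieces from $X$ as long as the remainder $X'$ has more than $(\kappa/\nu)^h\nu^N$ elements. Choose an inclusion-maximal set $I\subseteq[N]$, possibly empty, for which some $\xi\in[\nu]^I$ satisfies

$$|\{a\in X'\mid a_I=\xi\}|\ge\kappa^{-|I|}|X'|.$$

Remove the set $Z$ on the left. Since $|Z|\le\nu^{N-|I|}$, we have $|I|<h$. By maximality, a uniform $a\in Z$ satisfies

$$\Pr[a_S=\eta]\le\kappa^{-|S|}\qquad(S\cap I=\emptyset,\ \eta\in[\nu]^S). \tag{3.2}$$

For fixed $a$ the vector $b[a]$ is uniform. Hence the final remainder satisfies $\mathbb E|F_{X'}|\le(\kappa/\nu)^hN^h=4^{-h}$. Negative parts are subadditive, and the densities of the pieces sum to at most one. It thus suffices to show that for each piece $Z$, the function $\Phi(b)=\mathbb E_{a\in Z}\,\psi(b[a])$ has $\mathbb E[\Phi^-]\le2\cdot4^{-h}$.

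Fix the rows of $b$ indexed by $I$. This fixes $\zeta=(b_{i,\xi_i})_{i\in I}$. As a function of the other rows,

$$\Phi=\sum_{S\cap I=\emptyset}\psi_Sf_S,\qquad\psi_S=\sum_{\substack{T\subseteq I\\|T|+|S|\le2h}}\hat\mu(S\cup T)\chi_T(\zeta),\qquad f_S(b)=\mathbb E_{a\in Z}\,\chi_S(b[a]).$$

We always have $|\psi_S|\le2^h$. If $|S|\le h$, all subsets $T$ of $I$ occur, so

$$\psi_S=2^{|I|}\,\mathbb E_{\mu_{I\cup S}}\big[\mathbf 1_{z_I=\zeta}\,\chi_S(z)\big].$$

By consistency of the distributions, $|\psi_S|\le\psi_\emptyset$ for these $S$.

The function $f_S$ is a homogeneous multilinear polynomial of degree $|S|$ in the signs $(-1)^{b_{i,l}}$. Its coefficients are the probabilities in (3.2), so $\|f_S\|_2^2\le\kappa^{-|S|}$. Distinct sets $S$ give disjoint sets of monomials. For $\Phi_j=\sum_{|S|=j}\psi_Sf_S$, Bonami's inequality therefore yields

$$\|\Phi_j\|_h\le\Big(\frac{hN}{\kappa}\Big)^{j/2}\max_{|S|=j}|\psi_S|=9^{-j}\max_{|S|=j}|\psi_S|.$$

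Write $\Phi=\psi_\emptyset+G+H$, where $G=\sum_{1\le j\le h}\Phi_j$ and $H=\sum_{j>h}\Phi_j$. Then

$$\|G\|_h\le\psi_\emptyset/8,\qquad\mathbb E|H|\le2^h9^{-h}\le4^{-h}.$$

If $\psi_\emptyset=0$, then $G=0$. Otherwise $(\psi_\emptyset+G)^-\le\psi_\emptyset(|G|/\psi_\emptyset)^h$ pointwise, and the expectation of the right side is at most $2^h8^{-h}=4^{-h}$. In both cases $\mathbb E[\Phi^-]\le2\cdot4^{-h}$. Averaging over the fixed rows completes the proof. ■

**Lemma 3.3** *For $0<\varepsilon\le1$, the matrix $(\operatorname{viol}(b[a])-\varepsilon)_{a,b}$ has nonnegative rank at least $\varepsilon4^h/(3N)$.*

**Proof:** Suppose the matrix is a sum of $r$ nonnegative matrices of rank one. Each has entries at most $N$, and so has the form $Nu(a)v(b)$ with $u$ and $v$ taking values in $[0,1]$. The function $u$ is a convex combination of indicator functions of sets. Hence *Lemma 3.2* gives

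$$\mathbb E_{a,b}[\psi(b[a])u(a)v(b)]\ge-3\cdot4^{-h}.$$

On the other hand, (3.1) and *Lemma 3.1* give $\mathbb E[\psi]=1$ and $\mathbb E[\psi\cdot\operatorname{viol}]=0$. Summing over the $r$ terms, we obtain $-\varepsilon\ge-3rN4^{-h}$. ■

## 3.2 The Trade-off

**Theorem 3.4** *For every sufficiently large $n$ there is a $0/1$ matrix $A$ with $n$ columns, $O(n)$ rows and $xc(P_I(A))=O(n^2)$ that has the following property. Let $D\ge2$ be an integer, and let $R\supseteq P_D(A)$ be a polyhedron that satisfies every facet-defining inequality in $\mathcal I_2^A$. Then*

$$D\cdot xc(R)\ge2^{n^{1/40}}.$$

**Proof:** Apply construction (2.3) to the $N\nu$ variables $b_{i,l}$. For each equation $e$ of $E_h$, with variable set $S_e$, and each $\xi\in[\nu]^{S_e}$, introduce a scope $(e,\xi)$ on the variables $b_{i,\xi_i}$, $i\in S_e$. Allow *all* assignments on every scope. Let $A$ be the associated matrix.

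Since $\nu=O(h^7)$, the matrix has $O(N\nu^5)=O(h^{38})$ columns. The sets $B_i$ have at most 32 elements, so the number of rows is at most a constant times the number of columns. Every $b\in\{0,1\}^{N\times\nu}$ gives a vector $y^b\in Y_1$. By *Theorem 2.1*, the inequality $\alpha^{y^b}x\ge2$ defines a facet and hence holds on $R$.

For $a\in[\nu]^N$, let $w^a$ be the incidence vector of the pairs $((e,a_{S_e}),\sigma)$ in which $\sigma$ violates $e$. Then

$$w^ay^b=\operatorname{viol}(b[a]).$$

Assume first that $D<2\cdot4^h$, and put $x^a=x(w^a,2/D)$.

We claim that $x^a\in P_D(A)$. By *Lemma 2.2*, it suffices to show that $w^ay\ge1$ whenever $y\in Y_d$ and $2d\le D$. Suppose instead that $w^ay=0$. By (2.4), the values that $y$ gives to the variables $b_{i,a_i}$ form a $d$-solution of $E_h$. Since $1\le d<4^h$, this contradicts *Lemma 3.1*.

Thus $R$ contains all the points $x^a$. Their slacks are

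$$\alpha^{y^b}x^a-2=\theta\,\big(\operatorname{viol}(b[a])-2/D\big).$$

*Theorem 1.3* and *Lemma 3.3* give $D\,(xc(R)+1)\ge2\cdot4^h/(3N)$. The same inequality is trivial when $D\ge2\cdot4^h$. Also $xc(R)\ge1$, because $R$ is full-dimensional and is not the whole space. Hence $D\cdot xc(R)\ge4^h/(3N)$.

Given $n$, take the largest $h$ for which $A$ has at most $n$ columns. Pad $A$ with zero columns, and pad the points and inequalities with zeros. Then $h=\Omega(n^{1/38})$, and the bound follows for large $n$. ■

**Corollary 3.5** *Let $A$ be the matrix of Theorem 3.4.*

1. *For every $k\ge2$, $xc(P_k(A))\ge2^{n^{1/40}}/k$.*
2. *Let $R\supseteq P_I(A)$ be a rational polyhedron that satisfies the facets in $\mathcal I_2^A$. Every integral system that defines $R$ in $\mathbb R^n$ has a left hand side coefficient of absolute value at least $2^{n^{1/40}}/(n\cdot xc(R))$.*
3. *For every $r\ge1$, the $r$th Chvátal–Gomory closure of $P(A)$ has extension complexity at least $2^{n^{1/40}}/n^{r+1}$.*

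**Proof:** Statement 1 is immediate, and statement 2 follows from *Lemma 1.1*. The first closure satisfies all of $\mathcal I_2^A$ [2]. The closure of an integral system is obtained by adding cuts that combine at most $n$ inequalities with multipliers in $[0,1)$ [8, Chapter 5]. So the $r$th closure has an integral description with left hand side coefficients of absolute value at most $n^r$, and statement 2 applies. ■

**Remark 3.6** Since $P_{n!}(A)=P_I(A)$, the polytope $R_k$ always contains $P_D(A)$ for some $D$ with $O(n\log n)$ binary digits. In the worst case, the number of digits needed by a compact linear relaxation is therefore between two fixed powers of $n$.

# 4 Approximate and Semidefinite Relaxations

*Theorem 3.4* asks for the inequalities to hold exactly. For exponential $D$, very high accuracy is essential. Let $D>n$, and let $\pi x\ge1$ be valid with $\pi\ge0$. Rounding $D\pi$ up shows that $\pi x\ge1-n/D$ on $P_D(A)$. So the compact polyhedron $(1-n/D)R_k+\mathbb R^n_+$ contains $P_D(A)$, and it satisfies $\alpha x\ge(1-n/D)k$ for all $\alpha\in\mathcal I_k^A$.

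Thus $D=O(n)$ suffices for any fixed relative error. At the other extreme, $P(A)$ already satisfies $\alpha x\ge1$, because the support of $\alpha$ contains the support of a row. We show that when $D$ is below a small power of $n$, no compact relaxation can raise this 1 by a constant in the worst case.

A random binary string is *$t$-wise uniform* if any $t$ of its bits are uniformly distributed. We use the following theorem of Pelleriti and Pokutta.

**Theorem 4.1** [26, Main Theorem 1] *There are absolute constants $c_1,c_2>0$ with the following property. Let $a$ and $b$ be uniform on finite sets, and let $\phi(a)$ and $\phi'(b)$ be $2h$-wise uniform strings of the same length, with $h\ge1$. Let $S_{ab}=F_b(\phi(a))\in[0,1]$, where each $F_b$ is a polynomial of degree at most $h$. Let $0<\rho<1$ and $\eta>0$. Obtain $z$ from $\phi'(b)$ by flipping each bit independently with probability $(1-\rho^2)/2$, and suppose that $\mathbb E_{b,z}F_b(z)\le-\eta$. Then*

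$$c_2\,(\operatorname{rank}_{psd}S)^2\ge\eta\exp\big(c_1h(1-\rho)^{3/2}\big).$$

As in [26], our strings come from a sparse linear system. We also need the system to resist short lists of values, as in label cover [1].

Fix $k\ge2$ and $0<\varepsilon\le1$, and put $\delta=1/\lceil8k/\varepsilon\rceil$. For integers $D\ge k$ and $h\ge1$, put

$$\ell=3D/\delta^2,\qquad\omega=7\ell/\delta,\qquad N=16\omega^2h,\qquad M=\omega N.$$

Let $Q=2^s$ be the least power of two with $Q\ge\ell^64^{1/\delta}$, and let $\Gamma=\mathbb F_2^s$.

**Lemma 4.2** *There are $M$ triples $e\subseteq[3N]$, with incidence matrix $G$, and a vector $u^0\in\Gamma^M$ with the following properties.*

1. *Any $2h$ rows of $G$ are linearly independent over $\mathbb F_2$.*
2. *Let $u=u^0+Ga$ with $a\in\Gamma^{3N}$, and let $L_1,\dots,L_{3N}\subseteq\Gamma$ have at most $\ell$ elements each. Then fewer than $\delta M$ triples satisfy $u_e\in\sum_{i\in e}L_i$.*

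**Proof:** Divide $[3N]$ into three equal parts. Let each triple choose one element of each part, uniformly and independently. A set of rows with sum zero has even size $2j$, and in each part its choices split into equal pairs. There are at most $j^j$ pairings. For $1\le j\le h$, the expected number of such sets is at most

$$\binom M{2j}\Big(\frac jN\Big)^{3j}\le\Big(\frac{4\omega^2j}N\Big)^j\le4^{-j}.$$

These bounds sum to less than one, which proves statement 1.

For statement 2, translating and enlarging the lists lets us assume that $a=0$ and that all lists are nonempty. There are at most $Q^{3N\ell}$ families of such lists. For uniform $u^0$, a given family fails with probability at most

$$2^M(\ell^3/Q)^{\delta M}\le Q^{-\delta M/2}=Q^{-7N\ell/2}.$$

The union bound gives the required $u^0$. ■

**Theorem 4.3** *For every $k\ge2$ and $0<\varepsilon\le1$ there is a constant $c>0$ with the following property. For all integers $D\ge k$ and $n\ge D^{10}/c$, there is a $0/1$ matrix $A$ with $n$ columns and at most $n^{3k}$ rows such that every convex set $R\supseteq P_D(A)$ satisfying*

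$$\alpha x\ge1+\varepsilon\qquad\text{for all }\alpha\in\mathcal I_k^A$$

*has semidefinite size at least $2^{cn/D^{10}}$.*

**Proof:** Take the triples of *Lemma 4.2*. The matrix has an *equation column* $(e,v)$ for every triple $e$ and every $v\in\Gamma$. It has a *label column* $(i,\sigma)$ for every $i\in[3N]$ and every $\sigma\in\Gamma$.

A row is specified by a set $I$ of $k-1$ equation columns and, for each $(e,v)\in I$, three labels $(i,\sigma_i)$, $i\in e$, with $\sum_{i\in e}\sigma_i=v$. Its support consists of these labels and all equation columns outside $I$. There are $(M+3N)Q$ columns and at most $(MQ^3)^{k-1}$ rows.

For $b\in\Gamma^{3N}$, define $\alpha^b$ as follows. It equals 1 on the columns $(e,(Gb)_e)$ and $k$ on the other equation columns. It equals $k$ on the labels $(i,b_i)$ and 0 on the other labels.

A set of columns of weight less than $k$ contains no label of $b$, and its equation columns lie in some set $I$ of $k-1$ columns of weight 1. It misses the row given by $I$ and the labels of $b$. Hence $\alpha^b\in\mathcal I_k^A$.

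For $a\in\Gamma^{3N}$, put $u=u^0+Ga$. Define $x^a\in[0,1]^n$ by

$$x^a_{(e,u_e)}=\frac1{(1-2\delta)M},\qquad x^a_{(i,\sigma)}=\frac{\delta\deg(i)}{3M},$$

with all other entries zero. Here $\deg(i)$ is the number of triples containing $i$.

We claim that $x^a\in P_D(A)$. Suppose that $\alpha x^a<t\le D$ for some $\alpha\in\mathcal I_t^A$. Put $L_i=\{\sigma\mid\alpha_{(i,\sigma)}\ge1\}$. The label columns alone give

$$\sum_e\sum_{i\in e}|L_i|<3DM/\delta=\ell\delta M.$$

So fewer than $\delta M$ triples contain an element with $|L_i|>\ell$. Apply *Lemma 4.2* with the long lists emptied. It follows that at least $(1-2\delta)M$ triples have $u_e\notin\sum_{i\in e}L_i$ for the original lists.

For each such triple, the column $(e,u_e)$ and the labels of coefficient zero form a cover. Indeed, a row that omits $(e,u_e)$ contains three labels on $e$ that sum to $u_e$, and one of them has coefficient zero. Hence $\alpha_{(e,u_e)}\ge t$ for all these triples. This gives $\alpha x^a\ge t$, a contradiction.

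Let $f_b(u)$ be the fraction of triples with $u_e\ne(Gb)_e$. Then $S_{ab}=(\alpha^bx^a-1-\varepsilon)/(2k)$ equals $F_b(u^0+Ga)$, where

$$F_b(u)=\frac1{2k}\left(\frac{1+(k-1)f_b(u)}{1-2\delta}+k\delta-1-\varepsilon\right).$$

This is a polynomial of degree at most $s$ in the $sM$ bits of $u$. We have $S_{ab}\le1$ by the formula, and $S_{ab}\ge0$ by the claim. By *Lemma 4.2*, the strings $u^0+Ga$ and $Gb$ are $2h$-wise uniform.

Take $\rho=1-\delta/s$. After the noise is applied to $Gb$, the expectation of $f_b$ is at most $\delta$. That of $F_b$ is then at most $(4k\delta-\varepsilon)/(2k)\le-\varepsilon/(4k)$. If $h\ge s$, *Theorem 4.1* gives

$$c_2(\operatorname{rank}_{psd}S)^2\ge\frac{\varepsilon}{4k}\exp\big(c_1h(\delta/s)^{3/2}\big).$$

For fixed $k$ and $\varepsilon$, the number of columns is $O(D^9h)$, and $s=O(\log D)$. Take $h$ as large as $n$ permits, and pad with zero columns. If $c$ is small enough, then $n\ge D^{10}/c$ ensures $h\ge s$, and the exponent above is $\Omega(n/D^{10})$. *Theorem 1.3* gives the result after $c$ is decreased to absorb the constant factors. ■

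**Remark 4.4** For constant $D$, this bound is exponential in the number of columns. We do not know whether *Theorem 3.4*, with its exponential range of $D$, extends to semidefinite relaxations.

# 5 Separation Problem

We now allow arbitrary algorithms. The functions $D$ and $\gamma$ below are positive, integer-valued, nondecreasing and computable in time polynomial in their argument. Fix $k\ge2$ and assume $D\ge k$.

*Cut*$(k,D)$: Given a $0/1$ matrix $A$ with $n$ columns and a rational point $\hat x\in[0,1]^n$ promised to lie outside $P_k(A)$, find $t\le D(n)$ and $\alpha\in\mathcal I_t^A$ with $\alpha\hat x<t$.

**Remark 5.1** In the fixed-support problem of [29], a little freedom in $t$ removes the hardness. Consider the rows missed by all columns outside the prescribed support, and assume there is at least one. Give coefficient 3 to each column that covers these rows alone. For the other columns of the support, require $1\le\alpha_j\le2$, and $\alpha_j+\alpha_l\ge3$ whenever $j$ and $l$ together cover these rows.

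Every solution gives a valid inequality $\alpha x\ge3$. Every minimal member of $\mathcal I_3^A$ with this support is a solution [29, Theorem 2.1]. The system is a translate of the fractional vertex cover polytope, whose vertices are half-integral. So linear programming finds a member of $\mathcal I_6^A$ that, after division by 2, is violated at least as much as all these minimal inequalities. We shall see that nothing similar is possible when the support is free, unless P = NP.

For the upper bounds we need a rounding lemma. It is Lenstra's flatness argument [22], run without branching. Jiang [19] reduces the dimension by approximate shortest vectors in the same way. Dadush, Eisenbrand and Rothvoss [9] obtain the same dichotomy with denominator $O(n)$ in time $2^{O(n)}$.

A polytope is *accessible* if it is given by a separation oracle and a bound on the encoding length of its inequalities. A *$\gamma$-oracle* returns, for a lattice of rank $r$, a nonzero vector at most $\gamma(r)$ times as long as a shortest one in the Euclidean norm. We use four known facts.

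- **(F1)** [17] The affine hull of an accessible polytope can be computed in polynomial time. If the polytope $K$ is full-dimensional in $\mathbb R^r$, one can also compute a rational invertible matrix $T$ and a point $o$ such that $TK$ lies between the balls about $o$ of radii $1$ and $\rho=2(r+1)^{3/2}$.
- **(F2)** [3] Every point of $\mathbb R^r$ is within distance $r/(2\lambda^*)$ of a full-rank lattice, where $\lambda^*$ is the length of a shortest nonzero vector of the dual lattice.
- **(F3)** [12] With a $\gamma$-oracle, a closest lattice vector can be approximated in polynomial time within the factor $\sqrt r\,\gamma(r)^2$.
- **(F4)** [14] Given a nonzero $\pi\in\mathbb Q^{n+1}$ and an integer $U\ge2$, one can find in polynomial time at most $n+1$ integer vectors $v_i$, of encoding length polynomial in $n$ and $\log U$, whose span contains $\pi$ and which have the following property. Every integer vector $z$ with $\|z\|_1<U$ and $\pi z=0$ satisfies $v_iz=0$ for all $i$.

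**Lemma 5.2** *Let $K\subseteq[0,k]^n$ be accessible, and let $d=2(n+1)^3\gamma(n)^3$. With a $\gamma$-oracle, one can in polynomial time either find a point of $K\cap\frac1d\mathbb Z^n$ or conclude that $K\cap\mathbb Z^n=\emptyset$.*

**Proof:** Write $\gamma=\gamma(n)$. We maintain an affine space $H$ containing $K\cap\mathbb Z^n$, starting from $H=\mathbb R^n$.

1. If $K\cap H$ or $H\cap\mathbb Z^n$ is empty, report that $K$ has no integer point. Otherwise use the Hermite normal form to identify $H$ affinely with $\mathbb R^r$, so that $H\cap\mathbb Z^n$ becomes $\mathbb Z^r$. Let $K'$ be the image of $K\cap H$. If $r=0$, output the single point.

2. If $K'$ is not full-dimensional, take a nontrivial equation valid on it and go to step 5. Otherwise compute $T$ and $o$ by (F1), and put $\Lambda=T\mathbb Z^r$.

3. Call the oracle on the dual of $\Lambda$, obtaining $w$. Suppose that $\|w\|<1/(2\rho)$. For every $z\in\Lambda\cap TK'$, the number $wz$ is an integer at distance less than $1/2$ from $wo$. So all these points satisfy the equation $wz=j$, where $j$ is an integer nearest to $wo$. In this case go to step 5.

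4. Otherwise $\lambda^*\ge1/(2\rho\gamma)$. By (F2) and (F3), we find $z\in\Lambda$ with $\|z-d\,o\|\le r^{3/2}\rho\gamma^3\le d$. Then $z/d\in TK'$. Output the corresponding point of $K\cap\frac1d\mathbb Z^n$.

5. In the original coordinates we now have an equation $\pi\cdot(z,1)=0$ that holds on $K\cap\mathbb Z^n$ but not on all of $H$. Apply (F4) with $U=nk+2$. Add the equations $v_i\cdot(z,1)=0$ to the description of $H$, and return to step 1.

The added equations hold on $K\cap\mathbb Z^n$ and imply $\pi\cdot(z,1)=0$. So each pass through step 5 lowers the dimension of $H$. By (F4), their encoding length has a polynomial bound that does not depend on earlier passes. Hence the whole procedure runs in polynomial time. ■

**Theorem 5.3** *There is an absolute integer constant $c_0$ such that the following polynomial-time reductions exist for every fixed $k\ge2$.*

1. *Approximating a shortest nonzero vector of a lattice in $\mathbb Z^r$, $r\ge2$, in the maximum norm within the factor $2D(r^{c_0})$ reduces to Cut$(k,D)$.*
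2. *For $D(n)=2k(n+1)^3\gamma(n)^3$, the problem Cut$(k,D)$ reduces to approximating a shortest lattice vector in the Euclidean norm within the factor $\gamma$.*

**Proof of statement 1:** We first make the encoding length polynomial in $r$. Compute an LLL-reduced basis $b_1,b_2,\dots$ with Gram–Schmidt vectors $b_i^*$ [21]. Let $j$ be the last index with $\|b_j^*\|\le\sqrt r\|b_1\|$. A shortest vector in the maximum norm has Euclidean length at most $\sqrt r\|b_1\|$, so it lies in the lattice generated by $b_1,\dots,b_j$.

For $i\le j$, reducedness gives $\|b_i\|\le2^r\sqrt r\|b_1\|$ and $\|b_i^*\|\ge2^{-r}\|b_1\|$. The product of the singular values of $(b_1,\dots,b_j)$ is $\prod_i\|b_i^*\|$. Hence they all lie within a factor $2^{O(r^2)}$ of $\|b_1\|$.

Scale this matrix to a matrix $G'$ with entries $2^{O(r^2)}$ and least singular value at least $2r$. Round $G'$ to the nearest integer matrix $G$. For every $u$,

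$$\|(G-G')u\|_\infty\le\tfrac{\sqrt r}2\|u\|_2\le\tfrac14\|G'u\|_\infty.$$

Passing to $G$ thus costs less than a factor 2 in the approximation. Moreover, $\|Gu\|_\infty\ge\|u\|_\infty$. Let $\lambda=2^{O(r^2)}$ be the minimum of $\|Gu\|_\infty$ over nonzero integer vectors $u$.

For each $s=1,\dots,O(r^2)$, consider the system

$$v-Gu=0,\qquad\sum_{i=1}^j2^{is}u_i-u_0=1. \tag{5.1}$$

Each entry of $u$ and $v$ is written as the difference of the values of two words of length $s$. The number $u_0$ is the value of a word of length $(r+1)s$.

If $2^s>\lambda$, the system has a 1-solution. Indeed, a minimizer $u$ has entries of absolute value less than $2^s$, so the sum in (5.1) is nonzero. Replacing $u$ by $-u$ if necessary makes it positive. Conversely, in any $d$-solution the sum equals $d+u_0>0$. Such a solution therefore gives a nonzero integer vector $u$ with $\|Gu\|_\infty<d\,2^s$.

Apply *Lemma 2.4* to (5.1), and form the associated matrix $A$. It has $n\le r^{c_0}$ columns. Run the algorithm for *Cut* at the point $x(0,1)$ of (2.2), with $D=D(n)$. Calls that exceed the time bound or do not yield a $d$-solution are ignored.

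For the least $s$ with $2^s>\lambda$, we have $Y_1\ne\emptyset$. By *Lemma 2.2*, the point then lies outside $P_2(A)$, so the promise holds. By the same lemma, the answer must be $\alpha^y$ for some $y\in Y_d$ with $2d\le D(n)$. It yields a nonzero $u$ with $\|Gu\|_\infty<2d\lambda\le D(n)\lambda$. Return the best $u$ found.

**Proof of statement 2:** Let $\Delta$ be a common denominator of $\hat x$, and take $R_k$ from *Theorem 1.2*. For $t\le k$, put

$$K_t=\{\alpha\in[0,t]^n\mid\alpha x\ge t\text{ for all }x\in R_k,\ \ \alpha\hat x\le t-1/\Delta\}.$$

This polytope is accessible by linear programming over $R_k$. Since $P_I(A)\subseteq R_k\subseteq P_k(A)$, its integer points are exactly the members of $\mathcal I_t^A$ violated by $\hat x$. By the promise, some $K_t$ has an integer point. For that $t$, *Lemma 5.2* finds $\alpha\in K_t\cap\frac1d\mathbb Z^n$. Then $d\alpha\in\mathcal I_{dt}^A$ is violated by $\hat x$, and $dt\le D(n)$. ■

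**Corollary 5.4** *Fix $k\ge2$.*

1. *There is an absolute constant $c>0$ such that Cut$(k,D)$ is NP-hard whenever $D(n)\le\max(k,n^c)$. In particular, exact separation over $P_k(A)$ is NP-hard.*
2. *Cut$(k,D)$ is solvable in polynomial time for some $D(n)=2^{O(n)}$.*
3. *Cut$(k,D)$ is solvable in polynomial time for some polynomial $D$ if and only if a shortest lattice vector can be approximated in polynomial time within some factor polynomial in the dimension.*

**Proof:** Hair and Sahai [18] prove that a shortest vector in the maximum norm is NP-hard to approximate within $M^\epsilon$ on lattices of rank $M$, for every fixed $0<\epsilon<1/8$. Their lattices have ambient dimension below $2M$. So statement 1 holds with any $c<1/(10c_0)$. Statement 2 follows by using the LLL algorithm [21] as the oracle. Statement 3 follows from the two parts of *Theorem 5.3*, since the two norms differ by a factor of at most $\sqrt r$. ■

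**Remark 5.5** The exponent $c$ is unlikely to be arbitrarily large. Take $\gamma=1$ and $D=2k(n+1)^3$, and let $\hat x\in P_D(A)$. The procedure of *Lemma 5.2* must then report, for every $t$, that $K_t$ has no integer point. The short dual vectors used in step 3 certify that $\hat x\in P_k(A)$, and this certificate can be checked in polynomial time. Hence distinguishing $\hat x\notin P_k(A)$ from $\hat x\in P_D(A)$ is not NP-hard under many-one reductions, unless NP = coNP.
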